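# A Short Proof that Information Has Negative Value in Nondegenerate Ladder Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherrer, Perrig and Schmid compared selfish end-hosts that see only path latencies with end-hosts that also know link loads and latency functions. Their main theorem says that in ladder networks the additional information raises the equilibrium cost, for users and for network operators. We prove this theorem in three short steps, without solving any equilibrium equation. The proof covers all equilibria of all ladders with $H\ge2$ rungs, latency exponent $p\ge1$, demand $d>0$ and vertical cost coefficient $t>0$. For $H=1$ or $t=0$, information has no effect on cost. As supplements, we shorten the proof for their parallel-link network, and we prove their bound on the operators' Price of Anarchy when $p\le2$ or $t$ is sufficiently large.

## 1 Introduction

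When users choose their own paths through a network, the resulting traffic pattern can cost more than a centrally planned one. The ratio of the two costs is the *Price of Anarchy* [9,13]. Scherrer, Perrig and Schmid [14] asked how this ratio depends on what the users know, and measured it for both users and network operators. Their central finding, Theorem 2 of [14], is that better-informed users do worse on ladder networks by both measures.

### 1.1 Motivation

The argument in [14] starts from the pattern in which every user stays on its direct link. It checks through marginal costs that this pattern is optimal. It then observes that the pattern is stable under latency-only information and unstable under perfect information.

The laborious part is the cost of the perfect-information equilibrium. For two rungs, it is obtained by solving the equilibrium equations. For more rungs, suboptimality is argued informally. A family of equation systems then gives the operators' cost in the limit of expensive vertical links, using an equilibrium shape inferred from numerical examples.

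### 1.2 Our Contributions

We keep the outline of [14] and remove the need to determine the perfect-information equilibrium. The direct pattern is *strictly* cheaper than every other pattern, so a single profitable deviation from it settles the matter for all heights at once. Looking at a most heavily loaded rung shows that no other latency-only equilibrium exists. The complete proof, for $H\ge2$, $p\ge1$ and $d,t>0$, occupies §4.1–4.3. It needs no symmetry assumption, no knowledge of which detours are used, and no limit.

Two supplements are independent of this proof. In §3 we treat the parallel-link network of [14] in a similar way. In Appendix A we prove the upper bound of [14, Theorem 3] for $1\le p\le2$ with arbitrary $t\ge0$, and for arbitrary $p\ge1$ with $t$ sufficiently large. We do not prove that bound in the remaining cases.

## 2 Model

We use the model of [14].

### 2.1 Flows and Social Optima

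A network is an undirected graph in which each link $\ell$ has a nonnegative, nondecreasing, convex and differentiable cost function $c_\ell$. Each sending end-host splits its demand over the simple paths to its destination. These choices form a *path-flow pattern* $\mathbf F$. A path is *used* by an end-host if that end-host puts positive flow on it.

Let $f_\ell$ be the total flow on $\ell$, counting both directions, and let $f_{\ell,e}$ be the part sent by end-host $e$. The costs to end-hosts and to network operators are
$$
C^*(\mathbf F)=\sum_\ell f_\ell\,c_\ell(f_\ell),\qquad C^\#(\mathbf F)=\sum_\ell c_\ell(f_\ell).
$$
A *social optimum* for either cost is a pattern that minimizes it.

### 2.2 Nash Equilibria

A path $\pi$ of end-host $e$ has *latency* and *selfish marginal cost*
$$
C_\pi=\sum_{\ell\in\pi}c_\ell(f_\ell),\qquad
M_\pi=\sum_{\ell\in\pi}\bigl(c_\ell(f_\ell)+f_{\ell,e}\,c_\ell'(f_\ell)\bigr).
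$$

- **Latency-only information (LI).** In an LI equilibrium $\mathbf F^0$, each end-host uses only paths that minimize $C_\pi$ among its paths.
- **Perfect information (PI).** In a PI equilibrium $\mathbf F^+$, each end-host uses only paths that minimize $M_\pi$ among its paths.

PI equilibria exist. By Rosen's theorem [11], a game with finitely many players has a Nash equilibrium if the strategy sets are nonempty compact convex subsets of Euclidean space and each cost is continuous in the strategy profile and convex in the player's own strategy. The costs $\sum_\ell f_{\ell,e}c_\ell(f_\ell)$ have these properties, and the $M_\pi$ are their partial derivatives. This fact only ensures that our statements are not vacuous. No proof below uses it.

### 2.3 Price of Anarchy and Value of Information

For either perspective $\circ\in\{*,\#\}$, put
$$
\mathit{PoA}^{\circ0}=\frac{C^\circ(\mathbf F^0)}{\min C^\circ},\qquad
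\mathit{PoA}^{\circ+}=\frac{C^\circ(\mathbf F^+)}{\min C^\circ},\qquad
\mathit{VoI}^{\circ}=\frac{\mathit{PoA}^{\circ0}-\mathit{PoA}^{\circ+}}{\mathit{PoA}^{\circ0}}.
$$
Our results hold for every choice of $\mathbf F^0$ and $\mathbf F^+$, and hence also for worst-case equilibria.

## 3 The Benefits of Information

The parallel-link network of [14] has two nodes. They are joined by $m\ge1$ links of constant cost $d^p$ and by one link $\beta$ of cost $f_\beta^p$, where $p\ge1$ and $d>0$. A total demand $d$ is shared equally by $K\ge1$ end-hosts.

**Theorem 1** ([14, Theorem 1])**.** *In this network, $\mathit{PoA}^{*+}\le\mathit{PoA}^{*0}$ and $\mathit{PoA}^{\#+}\le\mathit{PoA}^{\#0}$.*

*Proof.* Since $f_\beta\le d$, no link ever costs more than $d^p$. Thus every pattern has $C^*\le d^{p+1}$ and $C^\#\le(m+1)d^p$. An LI equilibrium has $f_\beta=d$, because otherwise a constant link would be used while $\beta$ is cheaper. It therefore attains both upper bounds. ∎

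Here the LI equilibrium is a worst possible pattern. In a ladder it is the unique best one.

## 4 The Drawbacks of Information

The ladder $\mathcal L(H,p,d,t)$ has nodes $A_{i1},A_{i2}$ for $1\le i\le H$.

- The *rung* $h_i$ joins $A_{i1}$ to $A_{i2}$. We write $f_i$ for its load, and its cost is $f_i^p$.
- For $i<H$ and $s\in\{1,2\}$, a *vertical link* joins $A_{is}$ to $A_{i+1,s}$. Its cost is $t$ times its load.
- End-host $e_i$ sends demand $d$ from $A_{i1}$ to $A_{i2}$.

The *direct path* of $e_i$ is the rung $h_i$, and its other paths are *detours*. Let $\mathbf F^\sim$ be the pattern that uses no detour.

**Theorem 2** (main theorem; [14, Theorem 2])**.** *In every ladder $\mathcal L(H,p,d,t)$ with $H\ge2$, $p\ge1$ and $d,t>0$, we have $\mathit{VoI}^*<0$ and $\mathit{VoI}^\#<0$.*

These hypotheses lose nothing. The condition $p\ge1$ makes the rung costs convex, as the model requires, and $d>0$ is needed for the ratios to be defined. The wording in [14] also admits $H=1$ and $t=0$, but in these cases the Value of Information is zero (Appendix A.1).

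The proof rests on two features of the ladder. Every detour contains a vertical link. Every path contains a rung, so every pattern satisfies
$$
f_1+\dots+f_H\ge Hd. \tag{1}
$$

### 4.1 Social Optima

*Every pattern other than $\mathbf F^\sim$ costs strictly more than $\mathbf F^\sim$, from both perspectives.*

By (1) and convexity, $\sum_i f_i^q\ge Hd^q$ for every $q\ge1$. Taking $q=p+1$ and $q=p$, the rungs alone contribute at least $Hd^{p+1}=C^*(\mathbf F^\sim)$ to $C^*$ and at least $Hd^p=C^\#(\mathbf F^\sim)$ to $C^\#$. A pattern other than $\mathbf F^\sim$ also loads a vertical link, which adds a positive amount to both costs.

### 4.2 LI Equilibrium

*The pattern $\mathbf F^\sim$ is the only LI equilibrium.*

Under $\mathbf F^\sim$, direct paths have latency $d^p$ and no path has less, so $\mathbf F^\sim$ is an LI equilibrium.

In any LI equilibrium, no used detour contains a rung of maximum load: with its loaded vertical link, it would be slower than every direct path. A rung of maximum load thus carries only direct traffic, so the maximum load is at most $d$. By (1), all rungs have load exactly $d$. Hence every rung has maximum load, and no detour is used.

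### 4.3 PI Equilibrium

*The pattern $\mathbf F^\sim$ is not a PI equilibrium.*

Under $\mathbf F^\sim$, the direct path used by $e_1$ has selfish marginal cost $(p+1)d^p$. Its detour over $h_2$ has selfish marginal cost only $d^p$, because the vertical links are empty and $e_1$ has no flow on $h_2$.

*Proof of Theorem 2.* We have shown that $\mathbf F^0=\mathbf F^\sim\ne\mathbf F^+$. By §4.1, $\mathit{PoA}^{\circ0}=1<\mathit{PoA}^{\circ+}$ for both perspectives. ∎

### 4.4 The Size of the Loss

Theorem 2 determines the sign of the effect. The following supplement, proved in Appendix A, limits its size for network operators.

**Theorem 3.** *Let $H\ge2$, $p\ge1$ and $d>0$. Every PI equilibrium of $\mathcal L(H,p,d,t)$ satisfies*
$$
\mathit{PoA}^{\#+}\le1+\frac{2(H-1)}{3H}\,p
$$
*in each of the following cases:*

*(a) $p\le2$ and $t\ge0$;*

*(b) $t\ge t_0$, for a threshold $t_0$ depending on $H$, $p$ and $d$.*

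*For fixed $H,p,d$, the left side tends to the right side as $t\to\infty$.*

This inequality is stated for all parameters in [14, Theorem 3]. The derivation there evaluates the limit $t\to\infty$ and takes it to be the worst case. Our statement is narrower, since it leaves out $p>2$ with $t<t_0$.

## 5 Related Work

LI equilibria are the equilibria of Wardrop [16]. Uniqueness of their link loads under strictly increasing costs is usually derived from the convex potential of Beckmann, McGuire and Winsten [2]. The argument in §4.2 replaces this potential on the ladder. PI equilibria are the Nash equilibria of atomic splittable routing games [6,10]. These need not be unique in general networks [3], which is why we argue about all of them.

Catoni and Pallottino [4] showed that merging traffic into fewer, larger players can raise the total cost; see also Cominetti, Correa and Stier-Moses [5]. The closest precedent for Theorem 2 is due to Kameda and Pourtallier [8]. In their symmetric load-balancing systems, neither a central planner nor individual jobs forward work between computers. Decision makers of intermediate size may do so, to everyone's disadvantage. The ladder shows the same mechanism.

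On parallel links, Hayrapetyan, Tardos and Wexler [7] and Wan [15] proved under convexity assumptions that coalitions do not raise the users' cost. This is the general phenomenon behind the end-host half of Theorem 1. Acemoglu et al. [1] study a different harmful effect of information, which comes from learning about additional routes.

The model, the ladder, the conclusions of all three theorems and the focus on $\mathbf F^\sim$ are due to Scherrer, Perrig and Schmid [14]. They also give the intuition behind §4.1 and note the instability in §4.3. Our contribution to Theorem 2 is to turn these remarks, together with §4.2, into a complete proof that needs none of their equilibrium calculations. We know of no proof of the ladder theorem other than theirs.

The proof of Theorem 3(a) starts from the standard variational inequality for atomic splittable games [5,6] and estimates it link by link, in the spirit of local smoothness [12]. Part (b) proves that only adjacent rungs exchange traffic for large $t$, a property observed numerically in [14].

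## 6 Conclusion

In ladders with $H\ge2$, $p\ge1$ and $d,t>0$, latency-only information leads to the unique social optimum, and perfect information makes that optimum unstable. These facts suffice to prove that information has negative value. It remains to decide whether the bound in Theorem 3 holds for all $t$ when $p>2$.

## A Proofs of the Supplements

The proof of Theorem 2 uses nothing from this appendix.

### A.1 Ladder Network: Notation and Degenerate Cases

Dividing flows by $d$ and latencies by $d^p$ turns $\mathcal L(H,p,d,t)$ into $\mathcal L(H,p,1,td^{1-p})$. We therefore assume $d=1$, and we put $\tau=2t$.

A simple path of $e_i$ runs along one side of the ladder to some rung $h_j$, crosses it, and returns along the other side. After crossing, it cannot move farther from level $i$, since both ends of $h_j$ are visited and block the way back. It cannot take another rung while returning, since the opposite end is already visited.

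A pattern is thus a matrix $(a_{ij})$, where $a_{ij}$ is the flow of $e_i$ over $h_j$. Its row sums are $1$, and its column sums are the loads $f_j$.

Call the two vertical links between levels $k$ and $k+1$ *gap $k$*. Each carries the same flow $g_k=\sum_i g_{i,k}$, where $g_{i,k}$ is the share of $e_i$. Let $[i,j]$ be the set of gaps between levels $i$ and $j$. The selfish marginal cost of $e_i$ over $h_j$ is
$$
M_{ij}=f_j^p+pf_j^{p-1}a_{ij}+\tau\sum_{k\in[i,j]}(g_k+g_{i,k}). \tag{2}
$$

The two end-hosts adjacent to gap $k$ send $x_k=g_{k,k}$ and $y_k=g_{k+1,k}$ through it. Put $u_k=x_k+y_k$. Each detour crosses exactly one gap adjacent to its owner, so
$$
0\le u_k\le g_k,\qquad \sum_k u_k=\sum_j(1-a_{jj}). \tag{3}
$$

Since $\min C^\#=H$, the inequality in Theorem 3 reads
$$
B+\tau\sum_k g_k\le\tfrac23p(H-1),\qquad\text{where } B=\sum_j f_j^p-H\ge0. \tag{4}
$$

**Degenerate cases.** If $H=1$, there is only one pattern. If $t=0$ and $f_j>f_l$, then $a_{ij}>a_{il}$ for some $i$. End-host $e_i$ then uses $h_j$, although $h_l$ has both smaller latency and smaller selfish marginal cost. So for $t=0$, equilibria of either type have equal rung loads and are optimal. In both cases the Value of Information is zero.

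### A.2 Ladder Network: Proof of Theorem 3(a)

Let $1\le p\le2$, and fix a PI equilibrium. Put
$$
q_j=a_{jj}(1-a_{jj}),\qquad Q=\sum_j\bigl(q_j+\tfrac12q_j^2\bigr),\qquad W=\sum_k\bigl(g_k^2+\tfrac12u_k^2\bigr).
$$
We have $q_j+\frac12q_j^2\le q_j+(1-a_{jj})^2=1-a_{jj}$ and $q_j\le\frac14$. By (3) and $H\ge2$,
$$
Q\le\sum_k u_k,\qquad Q\le\tfrac9{32}H\le\tfrac23(H-1). \tag{5}
$$

**Equilibrium condition.** For every $i$ we have $\sum_j a_{ij}M_{ij}\le M_{ii}$. Insert (2) and sum over $i$. Discarding the terms with $a_{ij}^2$ for $i\ne j$, and using $\sum_i g_{i,k}^2\ge x_k^2+y_k^2\ge\frac12u_k^2$, gives
$$
\sum_j f_j^p(f_j-1)+\tau W\le p\sum_j f_j^{p-1}q_j. \tag{6}
$$

**Rungs.** For $f=1+\varepsilon\ge0$ and $q\ge0$, we claim that
$$
(f^p-1-p\varepsilon)+pf^{p-1}q\le(f^p-1)\varepsilon+p\bigl(q+\tfrac12q^2\bigr). \tag{7}
$$
Bernoulli's inequality gives $f^{p-1}\le1+(p-1)\varepsilon$. Multiplying by $f$ shows that the first bracket in (7) is at most $(p-1)\varepsilon^2\le\frac p2\varepsilon^2$.

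- If $\varepsilon\le0$, then $f^{p-1}\le1$ and $(f^p-1)\varepsilon\ge\varepsilon^2\ge\frac p2\varepsilon^2$.
- If $\varepsilon>0$, then $f^{p-1}q\le q+\varepsilon q\le q+\frac12q^2+\frac12\varepsilon^2$ and $(f^p-1)\varepsilon\ge p\varepsilon^2$.

In both cases (7) follows. Sum (7) over the rungs, use $\sum_j(f_j-1)=0$, and add (6). The result is
$$
B+\tau W\le pQ. \tag{8}
$$

**Gaps.** For $0\le u\le g$ and $\theta>0$,
$$
g^2+\tfrac12u^2\ \ge\ \tfrac38(g+u)^2\ \ge\ \theta(g+u)-\tfrac23\theta^2,
$$
because the two differences are $\frac18(g-u)(5g-u)$ and $\frac38\bigl(g+u-\frac43\theta\bigr)^2$. Summing over the gaps and using the first part of (5) gives
$$
\sum_k g_k\le W/\theta-Q+\tfrac23\theta(H-1).
$$
For $0<\theta\le1$ we have $B\le B/\theta$, so (8) yields
$$
B+\tau\sum_k g_k\le(p/\theta-\tau)\,Q+\tfrac23\theta\tau(H-1).
$$
If $\tau\ge p$, take $\theta=p/\tau$. If $\tau<p$, take $\theta=1$ and use the second part of (5). Either way we obtain (4). ∎

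### A.3 Ladder Network: Proof of Theorem 3(b) and the Limit

Fix $H\ge2$ and $p\ge1$, and let $\tau\to\infty$. All error terms are uniform over PI equilibria.

If $e_i$ uses a path through gap $k$, then $\tau g_k\le M_{ii}\le(p+1)H^p$. Hence $g_k=O(1/\tau)$ for every $k$. It follows that $a_{ij}\to0$ for $i\ne j$, that $a_{ii}\to1$, and that $f_i\to1$.

In particular, every direct path is used for large $\tau$. So $M_{ij}\ge M_{ii}$, with equality if $a_{ij}>0$. By (2), for $i\ne j$,
$$
S_{ij}:=\tau\sum_{k\in[i,j]}(g_k+g_{i,k})\ge p-o(1),\qquad S_{ij}=p+o(1)\ \text{ if } a_{ij}>0. \tag{9}
$$
Consequently,
$$
3\tau g_k\ge S_{k,k+1}+S_{k+1,k}\ge2p-o(1).
$$

A path through two or more gaps therefore has $S_{ij}\ge\frac43p-o(1)$. By (9), it is unused for large $\tau$. Thus $g_k=x_k+y_k$, with $x_k=a_{k,k+1}$ and $y_k=a_{k+1,k}$.

Both flows are positive. If $y_k=0$, for example, then $x_k=g_k>0$ and $S_{k,k+1}=2\tau g_k\ge\frac43p-o(1)$, contradicting (9). Hence $\tau(2x_k+y_k)$ and $\tau(x_k+2y_k)$ both tend to $p$, and
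$$
x_k,\ y_k=\frac p{3\tau}+o(1/\tau).
$$
The exchanges across each gap cancel to this order, so $f_j=1+o(1/\tau)$ and $B=o(1/\tau)$. Also $\tau g_k\to\frac23p$. The left side of (4) therefore tends to the right side, which proves the limit statement.

Finally, add the exact equalities $M_{k,k+1}=M_{kk}$ and $M_{k+1,k}=M_{k+1,k+1}$. Since $a_{kk}\le1-x_k$ and $a_{k+1,k+1}\le1-y_k$, we get
$$
3\tau g_k=pf_k^{p-1}(a_{kk}-y_k)+pf_{k+1}^{p-1}(a_{k+1,k+1}-x_k)\le2p(1-g_k)+o(1/\tau).
$$
Inserting $g_k=\frac{2p}{3\tau}+o(1/\tau)$ on the right and summing over $k$ gives
$$
B+\tau\sum_k g_k\le(H-1)\Bigl(\frac{2p}3-\frac{4p^2}{9\tau}\Bigr)+o(1/\tau).
$$
This proves (4) for all sufficiently large $\tau$. ∎
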